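# An Exact Criterion for Optimal Greedy Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest that splits on the response involves two design choices: how candidate directions are drawn, and whether each child must keep a fraction $\alpha$ of its parent. We determine exactly which choices give the minimax exponent. The trees use the empirical CART criterion and carry polynomial fits in their leaves. The regression function has Hölder smoothness $\beta>1$, depends on $s$ unknown coordinates out of $d$, and has nonvanishing partial derivatives in those coordinates. Put $r=2\beta/(2\beta+s)$. An honest forest can attain the rate $N^{-r+o(1)}$ if and only if two conditions hold: its candidate sets satisfy an explicit moment inequality, and either $\alpha=0$ or $\mathrm{mtry}>d-s$. Otherwise it loses a power of $N$, whatever the pruning and the number of trees. For Breiman's random feature selection with $\alpha=0$ and $s\ge2$, the critical mtry is $\lceil d(1-2^{-r/2})\rceil$ or the next integer. Permutation-based split balancing with $\alpha=0$ attains the rate with one tree and one candidate per node, so it adapts to sparsity without ever comparing two features. The main tool is a theorem showing that, along every path of logarithmic length through large nodes, only $o(\log N)$ cuts on irrelevant features fail to be end cuts.

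## 1 Introduction

Random forests (Breiman, 2001) are among the most widely used regression methods, yet little is known about how their design choices affect the convergence rate. Two choices enter every split. The first is the rule that supplies a set of mtry candidate directions. The second is the requirement, standard in the theory of honest forests (Wager and Athey, 2018; Athey et al., 2019), that both children keep at least a fraction $\alpha$ of the observations.

Let $(\mathbf X_i,Y_i)_{i=1}^N$ be i.i.d. copies of $(\mathbf X,Y)\in[0,1]^d\times\mathbb R$, and let $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. We measure an estimate by its expected integrated mean squared error (IMSE) $\mathbb E\|\widehat m-m\|_2^2$. If $m$ has smoothness $\beta$ and depends on $s$ coordinates, the benchmark (Stone, 1982) is
$$N^{-r},\qquad r=\frac{2\beta}{2\beta+s}.$$

Centered forests, which choose one direction at random, miss this benchmark when $s\ge2$, even if they are told the relevant coordinates (Biau, 2012; Klusowski, 2021). Zhang, Ji and Bradic (2024) traced the loss to a *Jensen gap*: by chance, some direction receives too few cuts. Their adaptive split balancing forest runs through random permutations of the directions. With polynomial leaves and $\alpha=1/2$, where the cuts ignore the response, it attains $N^{-2\beta/(2\beta+d)}$. Their bound for $\alpha<1/2$ is slower. For sparse problems they proposed balanced candidate sets of size mtry, and left the analysis open.

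For the empirical CART criterion, Chi et al. (2022) and Mazumder and Wang (2023) obtained polynomial rates under a sufficient impurity decrease (SID) condition, with exponents that depend on the SID constant. Xu, Cai and Tan (2026) obtained sparse minimax rates, up to logarithms, for one tree that examines every feature. They assume smoothness at most one, SID and further structural conditions. Vu and Watson (2026) treat best-first CART under a spectral condition.

Finer studies of feature subsampling use population trees. Mei et al. (2026) show that greedy choice equalizes split counts when all cuts are at midpoints. Soonaye, Pinot and Scornet (2026) assume that cuts on irrelevant features fall exactly on the edge of the node. That assumption idealizes the *end-cut preference* of CART (Breiman et al., 1984). Ishwaran (2015) argued that this preference is useful because it preserves sample size, while Cattaneo, Klusowski and Yu (2025) showed that it harms pointwise accuracy.

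**Table 1.** Closest results. The function classes differ between rows.

| Work | Cuts | Candidates | Conclusion |
|---|---|---|---|
| Klusowski (2021) | Midpoints | One, at random | Slower than minimax for $s\ge2$ |
| Chi et al. (2022) | Empirical CART | Independent | Exponent depends on the SID constant |
| Zhang et al. (2024) | $\alpha$-regular | One, permuted | $N^{-2\beta/(2\beta+d)}$ at $\alpha=1/2$ |
| Xu et al. (2026) | Empirical CART | All features | Nearly minimax for $\beta\le1$ |
| Mei et al. (2026) | Population, midpoints | Independent | Split counts equalize |
| This paper | Empirical CART, any $\alpha$ | Any exchangeable scheme | Necessary and sufficient condition for $N^{-r+o(1)}$, any $\beta>1$ |

We give one criterion, Theorem 3.1, that covers random and balanced candidates, every mtry and every $\alpha$. It has three main consequences.

1. Random feature selection has a sharp threshold. Above $\mathrm{mtry}\approx d(1-2^{-r/2})$, greedy choice closes the Jensen gap. Below it, no pruning or averaging does.
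2. Permutation balancing closes the gap at $\mathrm{mtry}=1$. With $\alpha=0$ it adapts to both $s$ and $\beta$.
3. Any $\alpha>0$ destroys adaptation to sparsity unless $\mathrm{mtry}>d-s$.

The positive results rest on Theorem 2.2, which proves end-cut preference along whole paths of a tree whose cuts are all computed from one sample. To our knowledge, no necessary and sufficient condition for the minimax exponent was previously known for forests with empirical CART cuts and feature subsampling.

## 2 Greedy Trees with Random or Balanced Candidates

### 2.1 Tree construction

Consider a node $A$ containing $n=n(A)$ observations. Order them along direction $j$ and put
$$W_t=\sum_{i\le t}(Y_{(i)}-\overline Y_A),\qquad g(t)=\sqrt{t(n-t)/n},\qquad 1\le t<n.$$
The *score* of the cut after rank $t$ is $|W_t|/g(t)$. Its square is the decrease in the residual sum of squares.

> **Algorithm 1 (Greedy tree).** Fix $\alpha\in[0,1/2]$ and $w\in(0,1]$. Let $n_0=\lceil\log^{d+3}N\rceil$.
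> 1. Draw $\lfloor wN\rfloor$ observations without replacement.
> 2. At each node with $n\ge n_0$, obtain a set $Q$ of mtry candidate directions.
> 3. Maximize the score over $j\in Q$ and over $t$ with $\min(t,n-t)\ge\lfloor\alpha n\rfloor$. Break ties by a fixed rule.
> 4. Cut halfway between the observations of ranks $t$ and $t+1$, and recurse.

The choice $\alpha=0$ is the unconstrained CART rule.

A *round* is a random sequence $(Q_1,\dots,Q_\rho)$ of candidate sets, of fixed length $\rho$, whose law is invariant under relabeling the directions. A *candidate scheme* supplies the sets so that, given the data, those met along the path of any fixed point form consecutive i.i.d. rounds. Different trees are randomized independently. There are two main examples.

- **Independent scheme** (Breiman, 2001). A round is a single uniformly drawn set.
- **Balanced scheme** (Zhang et al., 2024). Arrange the directions on a circle in random order. A round consists of the $d$ arcs of length mtry, in random order. For $\mathrm{mtry}=1$ this is a random permutation.

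### 2.2 The Jensen gap of a scheme

Let $S$ be the set of relevant directions, with $|S|=s$. For $J\subseteq S$, let $H_J$ be the number of sets in one round that meet $J$. Define
$$\psi(\kappa)=\max_{\emptyset\ne J\subseteq S}\mathbb E\,2^{\kappa\,(H_S-sH_J/|J|)},\qquad\kappa>0.$$
Taking $J=S$ shows that $\psi\ge1$.

To interpret $\psi$, suppose the directions in $J$ have fallen behind the others. A greedy tree cuts them whenever it can, so their sides are halved $H_J/|J|$ times on average during a round. An even allocation would give $H_S/s$. Thus $\psi$ is an exponential moment of the lag that greedy choice cannot prevent. The mechanism is related to the power of two choices in balanced allocation (Azar et al., 1999).

### 2.3 Theoretical results

Throughout, $\mathbf X$ is uniform on $[0,1]^d$. The parameters $d,s,\beta,\alpha,w$ and the scheme are fixed as $N\to\infty$.

**Assumption 1 (Sparse and smooth).** Let $\beta>1$ and $L\ge s+3$. The function $m$ belongs to the class $\mathcal F$ defined by the following conditions.

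- It depends only on the coordinates in a set $S$ of size $s\ge1$.
- Its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.
- $|\partial_jm|\ge1/L$ for all $j\in S$.

**Assumption 2 (Noise).** The error $\varepsilon=Y-m(\mathbf X)$ satisfies $\mathbb E[\varepsilon^2\mid\mathbf X]\ge\sigma_0^2$ and $\mathbb E[e^{\varepsilon^2/M^2}\mid\mathbf X]\le2$, for constants $\sigma_0,M>0$.

The lower bound on the derivatives makes each relevant feature visible to a single cut. It plays the role of SID and excludes pure interactions. For suitable $L$, it holds for linear models, for single-index models with a smooth link of positive derivative, and for the sparse simulation model of Zhang et al. (2024). The class contains a small Hölder ball around a linear function of $s$ variables. Its minimax risk under Gaussian noise is therefore of order $N^{-r}$.

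For a rectangle $A$ with side lengths $\ell_j(A)$ and volume $|A|$, write
$$v(A)=N|A|,\qquad \ell(A)=\max_{j\in S}\ell_j(A).$$
A cut of $A$ along $j$ is *strong* if $j\in S$ and $v(A)\ell_j(A)^2\ge\log^3N$. Let $c_j(A)$ count the strong cuts along $j$ on the path to $A$. "With high probability" means with probability $1-O(N^{-10})$, uniformly over $\mathcal F$.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold. There is a deterministic $G=G_N$ with $\sqrt{\log N}\le G=o(\log N)$ such that, with high probability, the following hold for all choices of candidate sets and all nodes $A$.*

*(a) For $j\in S$, $\ell_j(A)\le2^{G-c_j(A)}$. If all cuts along $j$ above $A$ are strong, then also $\ell_j(A)\ge2^{-G-c_j(A)}$.*

*(b) If $i\in S$ is a candidate at $A$ and $v(A)4^{-c_i(A)}\ge16^G$, then the cut of $A$ is strong, and its direction $j$ satisfies $c_j(A)\le c_i(A)+3G$.*

The harder question is what happens when every candidate is irrelevant. Call a cut *$\delta$-central* if each child receives at least a fraction $\delta$ of the observations.

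**Theorem 2.2.** *Let Assumptions 1 and 2 hold and let $\alpha=0$. Fix $a,\delta,\eta\in(0,1)$ and $C_0>0$. With high probability, for all choices of candidate sets, the following holds. If a node has depth at most $C_0\log N$ and contains at least $N^a$ observations, then its path contains at most $\eta\log N$ $\delta$-central cuts along irrelevant directions.*

The proof does not use the lower bound on the derivatives. At the root, end-cut preference follows from the law of the iterated logarithm. That argument fails deeper in the tree, because the faces of a node were selected by maximizing over the same noise. We instead compare two monotone events. An earlier cut stays nearly optimal when certain responses next to it move in one direction. A later central cut requires that these responses do not move far in that direction. Harris's inequality then separates the two events.

## 3 Local Polynomial Forests

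### 3.1 Leaf fits and pruning

Fix a degree $q\ge\lceil\beta\rceil-1$. Call a node *fitted* if it contains at least $n_0$ of the observations used to grow its tree. For such a node, $\widehat m_A$ is the least squares polynomial of degree $q$ in all $d$ coordinates, truncated to $[-\log N,\log N]$. For other nodes, $\widehat m_A=0$.

> **Algorithm 2 (Pruned local forest).** For $b=1,\dots,B$:
> 1. Grow a tree by Algorithm 1 and compute its fits.
> 2. Call a node $A$ *acceptable* if $\sup_{A'}|\widehat m_A-\widehat m_{A'}|\le\log N/\sqrt{n(A')}$ for every fitted descendant $A'$.
> 3. Stop each path at its first acceptable node, and predict with that node's fit.
>
> Return the average $\widehat m$ of the $B$ predictions.

Step 2 is a tree version of Lepski's rule (Lepski, Mammen and Spokoiny, 1997). It uses neither $S$ nor $s$, and it needs only an upper bound on $\beta$.

The forest is *honest* if the polynomials in the fitted leaves are recomputed from a second independent sample of size $N$, common to all trees. In the lower bounds we allow *any pruning*. That is, steps 2 and 3 may be replaced by any rule that depends on the first sample, the auxiliary randomness and even $m$. This includes stopping by node size, depth or impurity decrease, as well as cost-complexity pruning.

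### 3.2 Theoretical results for all higher smoothness levels

Consider the two conditions
$$\textbf{(C1)}\quad\alpha=0\ \text{ or }\ \mathrm{mtry}>d-s,\qquad\qquad\textbf{(C2)}\quad\psi(r/2)=1.$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(a) If (C1) and (C2) hold, then Algorithm 2 with $B\ge N$, honest or not, satisfies*
$$\sup_{m\in\mathcal F}\mathbb E\|\widehat m-m\|_2^2\le N^{-r+o(1)}.$$

*(b) If either condition fails, there is $c>0$ such that, for large $N$, every honest forest with any pruning and any $B$ satisfies*
$$\sup_{m\in\mathcal F}\mathbb E\|\widehat m-m\|_2^2\ge N^{-r+c}.$$

*(c) For a single tree, $B=1$, both conclusions hold with $\psi(r)=1$ in place of (C2).*

The two conditions correspond to the only two ways of losing the exponent. Condition (C1) prevents irrelevant cuts from consuming the sample. Condition (C2) prevents a relevant direction from falling behind too often. Averaging helps by an exact amount: it halves the argument of $\psi$. Part (b) also holds over the whole sparse Hölder ball, since that ball contains $\mathcal F$.

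**Remark 1 (Relation to other local forests).** Our cuts use the raw responses, as in Breiman's forest and Algorithms 1 and 2 of Zhang et al. (2024). The local algorithms of that paper and of Friedberg et al. (2021) split on regression residuals, and are not covered here. Zhang et al. also redraw the honest split for each tree and impose the $\alpha$-constraint on the estimation sample.

### 3.3 Application: choosing mtry and $\alpha$

Let $\pi_j=1-\binom{d-j}{\mathrm{mtry}}\big/\binom d{\mathrm{mtry}}$ be the probability that a uniform candidate set meets $j$ given directions.

**Corollary 3.2 (Independent scheme).** *Let $s\ge2$ and $\gamma=1-2^{-\kappa}$. Then $\psi(\kappa)=1$ if and only if*
$$\pi_1(1-2^{-s\kappa})\ge\pi_s(1-2^{-\kappa}).$$
*This holds when $\mathrm{mtry}\ge1+\gamma(d-1)$. It fails when $\mathrm{mtry}<\gamma d$ or $\mathrm{mtry}=1$.*

With $\alpha=0$, the least rate-optimal mtry is therefore $\lceil\gamma d\rceil$ or $\lceil\gamma d\rceil+1$. Here $\gamma=1-2^{-r/2}$ for a large forest and $\gamma=1-2^{-r}$ for one tree.

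For example, take a large forest with $d=100$, $s=5$ and $\beta=2$. Every $\mathrm{mtry}\le14$ fails and every $\mathrm{mtry}\ge16$ succeeds. Since $1-2^{-r/2}<1-2^{-1/2}$, the regression default $\lfloor d/3\rfloor$ succeeds for all $s$ and $\beta$ once $d\ge34$. The choice $\lfloor\sqrt d\rfloor$ fails once $d>\gamma^{-2}$.

**Corollary 3.3 (Balanced scheme).**

*(a) With $\alpha=0$ and $\mathrm{mtry}=1$, one tree attains $N^{-r+o(1)}$ for every $1\le s\le d$ and $\beta>1$.*

*(b) With $\alpha>0$, an honest forest can attain $N^{-r+o(1)}$ if and only if $\mathrm{mtry}>d-s$.*

*(c) Let $\alpha=0$, $s=3$ and $d=3\,\mathrm{mtry}$, with $d$ sufficiently large. Then the independent scheme satisfies (C2) and the balanced scheme does not.*

In part (a), the tree cuts irrelevant directions exactly as often as relevant ones. Adaptation to sparsity comes entirely from the locations of the cuts. Part (c) shows that offering every direction equally often can be worse than sampling independently. Two relevant directions that are neighbors on the circle compete for the same nodes during a whole round.

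## 4 Discussion

Balancing and the $\alpha$-constraint are both meant to regularize the shape of a tree, but their effects on the rate differ. Permutation balancing removes the Jensen gap, and so does greedy choice among enough random candidates. The $\alpha$-constraint removes the end cuts that make irrelevant features nearly harmless.

The results concern exponents, in fixed dimension and under a uniform design. The factor $N^{o(1)}$ depends on $d$, and the asymptotics require trees much deeper than one round. The lower bounds require honesty. We have not determined the exponent when the criterion fails. Nor have we determined the threshold at $\beta=1$, where relevant cuts become dominated by noise at exactly the optimal leaf size.

---

# Supplementary Materials

**Notation.** Constants $c,C>0$ may depend on all fixed parameters, and $N$ is large. Put $\Lambda=\log_2N$. Proofs are written for $w=1$. For $w<1$, statements about one tree apply to its subsample, which changes only constants.

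Let $m_R$ be the mean of $m$ on a rectangle $R$. Let $\Pi_R$ be the $L^2(R)$ projection onto polynomials of degree at most $q$, with kernel $K_R$ supported on $R\times R$. For $f\in\{1,m(\mathbf X),\varepsilon\}$, put
$$\nu_f(R)=\sum_if_i\mathbb 1\{\mathbf X_i\in R\}-N\,\mathbb E[f\mathbb 1\{\mathbf X\in R\}],\qquad Z_f(A)=\sup_{R\subseteq A}\frac{|\nu_f(R)|}{\sqrt{v(A)}},$$
where the supremum is over rectangles.

Suppose a slab $R$ of $A$ contains the first $t$ of its $n$ observations. With $\nu=\nu_\varepsilon+\nu_m-m_A\nu_1$,
$$W_t=v(R)(m_R-m_A)+\nu(R)-(t/n)\,\nu(A).\tag{S.1}$$
Finally, $T(A)$ is the number of proper ancestors of $A$ whose candidate set meets $S$.

## A Auxiliary Lemmas

Assumptions 1 and 2 are in force. The first lemma is a standard uniform bound in the spirit of Wager and Walther (2015).

**Lemma A.1.** *With high probability, $|\nu_f(R)|\le C(\sqrt{v(R)\log N}+\log N)$ for all rectangles $R$ and all three $f$. On this event, if $v=v(R)\ge\log^2N$, the least squares fit satisfies, uniformly on $R$,*
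$$|\widehat m_R-\Pi_Rm|\le C\sqrt{\log N/v},\qquad|\Pi_Rm-m|\le C\ell(R)^\beta,\qquad|\widehat m_R-\widetilde m_R|\le C\log N/v,$$
*where $\widetilde m_R(\mathbf x)=\Pi_Rm(\mathbf x)+N^{-1}\sum_iK_R(\mathbf x,\mathbf X_i)\{Y_i-\Pi_Rm(\mathbf X_i)\}$.*

**Lemma A.2.** *Fix $\theta<1$. With high probability, $\sum_iZ_f(A_i)\le C\log N$ for all three $f$ and every nested sequence of rectangles with $|A_{i+1}|\le\theta|A_i|$ and $v(A_i)\ge\log N$.*

For the next lemma, rank the observations of a rectangle along one direction, starting from either end. Fix a sign $\sigma$ and an interval $I\subseteq[1,n-1]$ of ranks. Call $t\in I$ a *$\tau$-contact of $I$* if, for some $\lambda\ge-1$,
$$\sigma W_u\le\lambda g(u)+\tau\ \text{ for all }u\in I,\qquad\text{and}\qquad\sigma W_t\ge\lambda g(t)-\tau.$$
Contacts are near-maximizers of the score. A contact of $I$ is also a contact of every subinterval that contains it.

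**Lemma A.3.** *Fix $a\in(0,1)$. With probability at least $1-e^{-\log^3N}$, we have $\max_i|Y_i|\le\log^2N$, and every rectangle with $n\ge N^a$ observations has the following properties.*

*(a) For every ranking, sign, interval $I$ and integer $1\le\tau\le N^{a/10}$, the $\tau$-contacts of $I$ can be covered by $\log^4N$ intervals of length $\tau^2\lceil\log N\rceil$.*

*(b) For any two directions, at most $\log^3N$ observations are within $N^{a/3}$ ranks of an end in both.*

Call a node *$h$-good* if $\ell(A)\le h$ and $v(A)\ge h^{-2\beta}$.

**Lemma A.4.** *For each $h\in[N^{-1/(2\beta)},1]$ there is $m\in\mathcal F$ with the following property. Suppose that, for every $\mathbf x$, the path of $\mathbf x$ in an unpruned tree has no $h$-good node with probability at least $\varpi$. Then every honest forest satisfies*
$$\mathbb E\|\widehat m-m\|_2^2\ge c\,h^{2\beta}\varpi^2\log^{-d}N-O(N^{-2}).$$
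*If $B=1$, then $\varpi^2$ may be replaced by $\varpi$.*

We also use Harris's inequality (Harris, 1960). For independent real random variables, a coordinatewise increasing event $\mathcal I$ and a coordinatewise decreasing event $\mathcal D$ satisfy $\mathbb P(\mathcal I\cap\mathcal D)\le\mathbb P(\mathcal I)\mathbb P(\mathcal D)$.

## B Proofs of the results for greedy trees

### Proof of Lemma 2.1

Work on the event of Lemma A.1. Consider a cut along $j$, at relative position $z\in(0,1)$, of a node with $v\ge\log^3N$. The means of $m$ on the two children differ by $\ell_j\vartheta(z)/2$, where $\vartheta(z)$ is a weighted average of the derivative of the $j$th marginal of $m$ on the node.

If $j\notin S$, then $\vartheta=0$. If $j\in S$, then $1/L\le|\vartheta|\le L$, and $\vartheta$ varies by at most $C\ell_j^{\beta'}$, where $\beta'=\min(\beta-1,1)$. We claim that
$$\text{score}=\tfrac12\ell_j|\vartheta(z)|\sqrt{vz(1-z)}+O(\log N).\tag{S.2}$$

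By symmetry, assume $z\le1/2$. Suppose first that $vz\ge C'\log N$ with $C'$ large. The last two terms in (S.1) are $O(\sqrt{vz\log N})$, and
$$g(t)^2=vz(1-z)\{1+O(\sqrt{\log N/(vz)})\}.$$
This gives (S.2). If instead $vz<C'\log N$, both the score and the main term are $O(\log N)$.

The median cut is always admissible and has $z=1/2+o(1)$. Comparing a chosen strong cut with it gives
$$2\sqrt{z(1-z)}\ge\max\{L^{-2},\,1-C\ell_j^{\beta'}\}-o(1).$$
Hence $z\in[z_0,1-z_0]$ for a constant $z_0>0$, and a path has $O(\log N)$ strong cuts. At the $u$th strong cut along $j$ we have $\ell_j\le(1-z_0)^{u-1}$. That cut therefore multiplies $\ell_j$ by $2^{-1+e_u}$, where $|e_u|\le C(1-z_0)^{\beta'u/2}+o(1)$. Summing over $u$ proves (a).

For (b), apply (a) inductively from the root. At $A$ and at each of its ancestors, all earlier cuts along $i$ are strong and $v\ell_i^2\ge4^G$. By (S.2), the chosen direction $j$ lies in $S$ and satisfies $\ell_j\ge\ell_i/(2L^2)$. Its cut is therefore strong, and (a) gives $c_j\le c_i+2G+\log_2(2L^2)\le c_i+3G$. ∎

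### Proof of Theorem 2.2

**Step 1. Few central irrelevant cuts have a large score.** For an irrelevant cut, $m_R=m_A$ in (S.1). If the cut is $\delta$-central, its score is thus at most $C\sum_fZ_f(A)$. The nodes carrying such cuts shrink in volume by a factor of at most $1-\delta/2$ each time. By Lemma A.2, their scores sum to at most $C\log N$.

Hence, for a large constant $K$, at most $(\eta/2)\log N$ of these cuts have score above $K$. Call the others *quiet*. It remains to exclude paths with at least $(\eta/2)\log N$ quiet cuts.

**Step 2. Routes and free observations.** Condition on covariates that satisfy Lemmas A.1 and A.2 for $f\in\{1,m\}$, and Lemma A.3(b).

A *route* has at most $C_0\log N$ steps. Step $i$ specifies a direction, an end of the current node $A_i$, a number $t_i$ of observations to discard from that end, and a sign $\sigma_i$. The direction and the end form the *type* of the step. Ranks in $A_i$ are counted from the discarded end. At least $N^a$ observations must remain after the last step.

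The nodes of a route depend only on the covariates. A route is *greedy* for a response vector if, at every step,
$$\sigma_iW_{t_i}/g(t_i)=\max_u|W_u|/g(u).$$
Since $\alpha=0$, every path in the theorem is a greedy route.

Let $u_0=\lceil4C_0/\eta\rceil$. Choose integers $U_1,\dots,U_{u_0}$ in $[N^c,N^{a/60}]$ with $U_{u+1}=U_u^{17}$. Given one of them, $U$, classify the steps and assign to each a *zone* of observations:

| Step | Range of $t_i$ | Ranks in its zone |
|---|---|---|
| short | $t_i\le U$ | $[1,U]$ |
| medium | $U<t_i\le U^{17}$ | $[1,U^{17}]$ |
| long | $t_i>U^{17}$ | $[t_i-U^{11},\,t_i+U^{11}]$ |

For a long step $i$, let $i^-$ be the preceding long step of the same type. Call $i$ *clean* if no medium step of that type occurs between $i^-$ and $i$, or before $i$ when $i^-$ does not exist. Each medium step spoils at most one long step.

Central steps are long. The medium ranges for different $U$ are disjoint, so for some $U$ a route has at most $(\eta/4)\log N$ medium steps.

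A *marked route* consists of a route, a value of $U$, and a set of at least $(\eta/4)\log N$ marked steps that are clean, $\delta$-central and irrelevant. It suffices to bound the probability that some marked route is greedy with all its marked steps quiet.

For a marked step $i$, define its *free set* $F_i$. Take the observations of $A_i$ with ranks in $(U,U^4]$. Remove those within $U^{17}$ ranks of an end of $A_i$ in another direction. Lemma A.3(b) shows that at most $d\log^3N$ are removed. The free sets are disjoint, because step $i$ discards $F_i$. We claim:

$$F_i\text{ meets no zone except possibly that of }i^-,\text{ and there only at ranks above }t_{i^-}.\tag{S.3}$$

Later nodes do not contain $F_i$, and the zone of $i$ starts above rank $U^4$. The part of an earlier zone that survives in $A_i$ consists of at most $U^{17}$ extreme observations at the corresponding end. This rules out other directions and the opposite end.

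Now consider earlier steps of the same type as $i$. Step $i^-$ discards whatever remains of the zones preceding it. The steps between $i^-$ and $i$ are short, so their surviving zones have ranks at most $U$. Finally, $F_i$ survives step $i^-$, so its ranks there exceed $t_{i^-}$. This proves (S.3).

Put $\sigma_i^*=\sigma_{i^-}$, or $\sigma_i^*=1$ if $i^-$ does not exist. For response vectors, write $\mathbf y\preceq\mathbf y'$ if they agree outside the free sets and $\sigma_i^*y_u\le\sigma_i^*y_u'$ for all $u\in F_i$ and all marked $i$.

**Step 3. Quiet cuts imply an unlikely increasing event.** Fix a marked step $i$. For integers $k$ with $U^3\le4^k\le U^4/2$, let $R_k$ be the slab of $A_i$ at the discarded end with $v(R_k)=4^k$. It contains $4^k(1+o(1))$ observations, and $m_{R_k}=m_{A_i}$.

Apply Lemma A.2 to these slabs. It yields a set $\mathcal K_i$ of at least $c\log N$ indices, determined by the covariates, such that
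$$\Big|\sum_{\mathbf X_u\in R_k}\{m(\mathbf X_u)-m_{A_i}\}\Big|\le C2^k,\qquad k\in\mathcal K_i.$$

On the events of Lemmas A.1 and A.3, we have $U^4|\overline Y_{A_i}-m_{A_i}|\le1$. Also, the errors in $R_k$ outside $F_i$ have total absolute value at most $2(U+d\log^3N)\log^2N\le2^k$. A quiet cut has $|W_t|\le K\sqrt t$ for every $t$. For a constant $K'$, it therefore implies
$$\mathcal I_i=\Big\{\sigma_i^*\sum_{u\in F_i,\ \mathbf X_u\in R_k}\varepsilon_u\ge-K'2^k\ \text{ for all }k\in\mathcal K_i\Big\}.$$

To bound its probability, list $\mathcal K_i$ as $k_1<\dots<k_l$. Let $V_e$ be the signed sum at $k_e$ divided by $2^{k_e}$, and let $V_0=0$. Then
$$V_e=\zeta_e+\theta_eV_{e-1},\qquad 0\le\theta_e\le1/2,$$
where the $\zeta_e$ are independent. Each $\zeta_e$ is $2^{-k_e}$ times a signed sum of between $4^{k_e}/2$ and $2\cdot4^{k_e}$ errors. In particular, they are uniformly sub-Gaussian. Except with probability $e^{-l}$,
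$$\sum_e|V_e|\le2\sum_e|\zeta_e|\le C_1l.$$

In that case $V_{e-1}\le2C_1$ for at least $l/2$ indices. Whenever $V_{e-1}\le2C_1$, the Berry–Esseen theorem gives $V_e<-K'$ with conditional probability at least $c$. Hence
$$\mathbb P(\mathcal I_i\mid\mathbf X_{1:N})\le e^{-l}+(1-c)^{l/2}\le N^{-c'}.$$
The event $\mathcal I=\bigcap_i\mathcal I_i$ is increasing for $\preceq$ and depends only on the free responses. Since the free sets are disjoint,
$$\mathbb P(\mathcal I\mid\mathbf X_{1:N})\le e^{-c\log^2N}.\tag{S.4}$$

**Step 4. Greediness implies a decreasing event that few routes satisfy.** Let $\mathcal G$ be the compact set of vectors in $[-\log^2N,\log^2N]^N$ for which the route is greedy. Define
$$\mathcal D=\{\mathbf y:\ \mathbf y\preceq\mathbf y'\text{ for some }\mathbf y'\in\mathcal G\}.$$
This set is closed and decreasing, and it contains $\mathcal G$. Put $\tau=U^5$.

*Claim.* If $\mathbf y\in\mathcal D$ and $\|\mathbf y\|_\infty\le\log^2N$, then each $t_i$ is, for $\mathbf y$, both a $\tau$-contact of $[1,n(A_i)-1]$ and a $1$-contact of its zone.

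Take $\mathbf y'\in\mathcal G$ with $\mathbf y\preceq\mathbf y'$. Then $\|\mathbf y-\mathbf y'\|_1\le2C_0U^4\log^3N\le\tau$. Fix a step and drop its index. Let $W'$ be the partial sums for $\mathbf y'$, and let $\lambda'\ge0$ be their maximal score. We have
$$W_u-W_u'=\sum_{e\le u}(y_{(e)}-y_{(e)}')-\frac un\sum_{e\le n}(y_{(e)}-y_{(e)}').\tag{S.5}$$
This is at most $\tau$ in absolute value, which gives the first assertion with $\lambda=\lambda'$.

For a short or medium step, the zone has no free observation by (S.3). On the zone, (S.5) is therefore at most $U^{17}\tau/n\le1$ in absolute value. This gives the second assertion for such steps.

For a long step, let $b=\sigma(W_t-W_t')$, so that $|b|\le\tau$. By (S.3), every changed response in the zone has rank above $t$ and satisfies $\sigma(y-y')\le0$. Thus, for $u$ in the zone,
$$\sigma(W_u-W_u')\le b+U^{11}\tau/n.$$
Set $\lambda=\lambda'+b/g(t)$, so that $\sigma W_t=\lambda g(t)$. Since $\min(t,n-t)\ge U^{17}$, we have $\lambda\ge-1$ and $|1-g(u)/g(t)|\le3U^{-6}$. Consequently,
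$$\sigma W_u\le\lambda g(u)+3\tau U^{-6}+U^{11}\tau/n\le\lambda g(u)+1.$$
The claim follows.

On the event of Lemma A.3, at most $\log^{10}N$ steps from a given node have both properties. For short and medium steps, apply part (a) to the zone. For long steps, cover the $\tau$-contacts by $\log^4N$ intervals of length at most $U^{11}$. The zone of $t$ contains the covering interval in which $t$ lies. So $t$ is one of the $O(\log^5N)$ $1$-contacts of that interval.

On this event, the number of marked routes with $\mathbf Y\in\mathcal D$ is therefore $e^{O(\log N\log\log N)}$.

**Step 5. Conclusion.** The total number of marked routes is $e^{O(\log^2N)}$, while Lemma A.3 fails with probability at most $e^{-\log^3N}$. The expected number of marked routes with $\mathbf Y\in\mathcal D$ is thus also $e^{O(\log N\log\log N)}$.

For each marked route, condition on the responses outside its free sets and apply Harris's inequality. With (S.4), this gives
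$$\mathbb P(\mathcal D\cap\mathcal I\mid\mathbf X_{1:N})\le e^{-c\log^2N}\,\mathbb P(\mathcal D\mid\mathbf X_{1:N}).$$
Sum over marked routes and integrate over the covariates admitted in Step 2. The failure probability is at most $O(N^{-10})+e^{-c\log^2N+O(\log N\log\log N)}$. ∎

## C Proofs of the results for the local forests

We treat forests and single trees together. Put $p=1$ for parts (a) and (b) of Theorem 3.1, and $p=2$ for part (c). Let $\kappa=pr/2$.

### Proof of Theorem 3.1: upper bounds

Assume (C1) and $\psi(\kappa)=1$. Fix small $a,\eta>0$. Work on the events of Lemmas 2.1 and A.1 and, if $\alpha=0$, of Theorem 2.2, with constants chosen below. Because of the truncation, their complements contribute $O(N^{-2})$ to the risk.

**Step 1. Reduction to counting nodes.** Call a node *open* if $v\ge2N^a$ and $v\ell^{2\beta}>1$. Ancestors of open nodes are open. Let $A^*(\mathbf x)$ be the first node on the path of $\mathbf x$ that is not open.

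Suppose $v(A^*)\ge2N^a$. Then $\ell(A^*)^\beta\le v(A^*)^{-1/2}$, and Lemma A.1 shows that $A^*$ is acceptable. The leaf containing $\mathbf x$ is therefore $A^*$ or an acceptable ancestor. Its error at $\mathbf x$ is at most $C\log N/\sqrt{v(A^*)}$. Honest refitting changes the prediction by at most $C\sqrt{\log N/v(A^*)}$.

If instead $v(A^*)<2N^a$, the error is at most $C$. In both cases it is at most $N^ae(\mathbf x)$, where
$$e(\mathbf x)=\min\{1,\,v(A^*(\mathbf x))^{-1/2}\}.$$

Given the data, the law of $e(\mathbf x)$ depends only on the candidate sets along one path. To compute its moments, we may therefore use one sequence $\xi$ of rounds, shared by all nodes of equal depth. Let $\mathcal N\le N$ be the number of distinct nodes $A^*(\mathbf x)$ in this tree. Then $\|e\|_2^2\le\mathcal N/N$.

The risk of one tree is thus at most $N^{2a}\mathbb E[\mathcal N/N]$. For $B$ conditionally independent trees, Minkowski's inequality bounds the risk by the expectation of
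$$N^{2a}\big\{\|\mathbb E_\xi e\|_2^2+B^{-1}\big\}\le N^{2a}\big\{(\mathbb E_\xi\sqrt{\mathcal N/N})^2+B^{-1}\big\}.$$
Averaging over subsamples preserves this bound, by Jensen's inequality. Since $a$ and $\eta$ are arbitrary, it suffices to prove
$$\mathbb E_\xi(\mathcal N/N)^{p/2}\le N^{-\kappa+\eta+o(1)}.\tag{S.6}$$

**Step 2. A pathwise bound on the lag.** Choose a multiple $b$ of $\rho$ with $3G<b=o(\log N)$. Cover the first $D_0=\lfloor C_0\log N\rfloor$ levels by blocks $I$ of $b$ levels. Let $H_J(I)$ count the sets in block $I$ that meet $J$, and put
$$\Delta=\sum_I\ \max_{\emptyset\ne J\subseteq S}\Big\{\frac{H_S(I)}s-\frac{H_J(I)}{|J|}\Big\}.$$
Each summand is nonnegative, and the blocks are independent. Bound the exponential of each maximum by a sum over $J$, and use $\psi(\kappa)=1$. This gives
$$\mathbb E_\xi2^{s\kappa\Delta}\le(2^s)^{\lceil D_0/b\rceil}=N^{o(1)}.\tag{S.7}$$

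We claim that every open node of depth at most $D_0$ satisfies
$$\min_{j\in S}c_j(A)\ge T(A)/s-\Delta-(s+1)b.\tag{S.8}$$

Let $\bar c_J$ be the average count over $J$, and define $\Phi=\min_{\emptyset\ne J\subseteq S}(\bar c_J-b|J|)$. Consider a complete block on the path to $A$. Let $J$ attain this minimum at the *end* of the block. Comparing $J$ with the sets obtained by removing or adding one direction gives
$$c_i\le\bar c_J+(|J|-1)b\quad(i\in J),\qquad c_j\ge\bar c_J+(|J|+1)b\quad(j\in S\setminus J).$$
Throughout the block, the counts outside $J$ therefore exceed those in $J$ by at least $b>3G$.

Comparing $J$ with singletons also gives $c_i\le\min_jc_j+2sb$ for $i\in J$. The node at the end of the block is open, so $v\ell^2\ge v^{1-1/\beta}\ge N^{a(1-1/\beta)}$. By Lemma 2.1(a), for $i\in J$,
$$v4^{-c_i}\ge v\ell^2\,4^{-G-2sb}\ge16^G.$$
The bound $v4^{-c_i}\ge16^G$ then holds at all earlier nodes as well.

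By Lemma 2.1(b), every candidate set in the block that meets $J$ produces a strong cut in $J$. Hence
$$\Phi(\text{end})\ge\Phi(\text{start})+H_J(I)/|J|.$$
Sum over the complete blocks. At the root $\Phi=-sb$, and always $\Phi\le\min_jc_j$. The last incomplete block contributes at most $b$ to $T(A)$. This proves (S.8).

**Step 3. Two bounds on the number of open nodes.** Fix a depth of at most $D_0$. All nodes at this depth have the same value of $T$. By (S.8) and Lemma 2.1(a), an open node has
$$v>\ell^{-2\beta}\ge N^{-o(1)}2^{2\beta(T/s-\Delta)}.\tag{S.9}$$
The nodes are disjoint, so at most $N^{1+o(1)}2^{-2\beta(T/s-\Delta)}$ of them are open.

The number of open nodes is also at most $2^TN^\eta$. If $\mathrm{mtry}>d-s$, this is clear, because $T$ equals the depth.

Otherwise $\alpha=0$. Encode a node by one bit for each of the $T$ levels whose candidate set meets $S$, together with the set of other levels at which its path enters the smaller child. By Theorem 2.2, this set has size at most
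$$\{\eta'+1/\log(1/\delta)\}\log N,$$
since entering the smaller child of a noncentral cut multiplies the sample size by less than $\delta$. For small enough $\eta'$ and $\delta$, there are at most $N^\eta$ such subsets of the $D_0$ levels.

Take the geometric mean of the two bounds, with weights $1-r$ and $r$. The variable $T$ cancels, because $2\beta(1-r)=sr$. Each depth thus has at most
$$N^{1-r+\eta+o(1)}\,2^{sr\Delta}$$
open nodes.

It remains to choose $C_0$. By (S.7), $\Delta\le3\Lambda/(s\kappa)$ except with probability $N^{-2}$. For large $C_0$, Hoeffding's inequality gives $T\ge cC_0\log N$ at depth $D_0$, except with probability $N^{-2}$. Then (S.9) and $v\le N$ exclude open nodes at that depth.

Every $A^*(\mathbf x)$ is a child of an open node. Hence
$$\mathbb E_\xi(\mathcal N/N)^{p/2}\le N^{-\kappa+\eta+o(1)}\,\mathbb E_\xi2^{s\kappa\Delta}+2N^{-2}.$$
Together with (S.7), this proves (S.6). ∎

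### Proof of Theorem 3.1: lower bounds

Let $t_0=(1-r)\Lambda$ and $h=2^{y-t_0/s}$, where $0<y\le\epsilon_0\Lambda$. Then $h^{2\beta}=N^{-r}4^{\beta y}$. Fix any $m\in\mathcal F$, a point $\mathbf x$, and a first sample satisfying Lemmas 2.1 and A.1. All bounds below are uniform in these choices, so they apply to the function supplied by Lemma A.4.

**Step 1. Constraints on a good node.** Suppose $A$ is $h$-good. For $i\in S$ we have $\ell_i\ge(v/N)h^{-(s-1)}$. Therefore
$$v\ell_i^2\ge N^{-2}h^{-(6\beta+2s-2)}=N^{(2\beta-2)/(2\beta+s)}\,2^{-(6\beta+2s-2)y}\ge N^c,$$
provided $\epsilon_0$ is small. This is where $\beta>1$ is needed.

The same bound holds at every ancestor. So all relevant cuts above $A$ are strong. By Lemma 2.1, every candidate set meeting $S$ produces such a cut, and $\sum_jc_j(A)=T(A)$.

Let $T'(A)$ count the remaining ancestors, and put $c_\alpha=-\log_2(1-\alpha/2)$. Each of these ancestors multiplies an irrelevant side by at most $1-\alpha/2$. Hence $v\le N2^{sG-T-c_\alpha T'}$. The two requirements for goodness now give
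$$\min_{j\in S}c_j(A)\ge t_0/s-y-G,\qquad T(A)+c_\alpha T'(A)\le t_0+2\beta y+sG.\tag{S.10}$$

**Step 2. Failure of (C1).** Here $c_\alpha>0$, and a candidate set misses $S$ with positive probability. Take $y=\epsilon\Lambda$ with $\epsilon$ small. By (S.10), a good node has depth at least $t_0/2$ and satisfies
$$c_\alpha T'\le(2\beta+s)y+2sG.$$
With probability tending to one, at least $ct_0$ of the first $t_0/2$ candidate sets miss $S$. For small $\epsilon$ these statements are incompatible. Lemma A.4 with $\varpi=1/2$ gives a risk of at least $N^{-r+2\beta\epsilon-o(1)}$.

**Step 3. The case $\psi(\kappa)>1$.** By exchangeability, there are $j_0$ and $c_0>0$ such that
$$\mathbb E\,2^{\kappa(H_S-sH_J/j_0)}=2^{c_0}\qquad\text{whenever }J\subseteq S,\ |J|=j_0.$$
Tilt the law of a round by the density $2^{\kappa(H_S-sH_J/j_0)-c_0}$. Let $a_S$ and $a_J$ be the tilted means of $H_S$ and $H_J$, and put $D=a_S/s-a_J/j_0$. The relative entropy of the tilt, in bits, is $s\kappa D-c_0\ge0$. Hence $D>0$.

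For a small $\epsilon>0$, define
$$k=\lfloor\epsilon\Lambda\rfloor,\qquad y_*=\frac{sDk}{s+2\beta},\qquad t_1=t_0+2\beta y_*-a_Sk.$$
These choices give
$$t_1/s+a_Jk/j_0=t_0/s-y_*,\qquad s\kappa Dk=p\beta y_*.$$

Extend the sequence of rounds beyond the end of the path if necessary. Stop at the first round boundary where at least $t_1$ sets have met $S$. Let $J$ consist of the $j_0$ relevant directions with the smallest counts at that time. Then $\bar c_J\le t_1/s+O(1)$.

Consider the event that, over the next $k$ rounds, the totals of $H_S$ and $H_J$ are within $k^{2/3}$ of $a_Sk$ and $a_Jk$. Under the tilt, its probability tends to one. Its true probability is therefore at least
$$\varpi=2^{-k(s\kappa D-c_0)-o(\Lambda)}=2^{-p\beta y_*+c_0k-o(\Lambda)}.$$

On this event, every node up to the end of these rounds has $\min_jc_j\le t_0/s-y_*+o(\Lambda)$. Every later node has $T\ge t_0+2\beta y_*-o(\Lambda)$. Take $y=y_*-\epsilon'\Lambda$ with $\epsilon'>0$ small. Then every node violates one inequality in (S.10), so the path has no good node.

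Lemma A.4 bounds the risk below by
$$N^{-r-o(1)}\,4^{\beta y}\,\varpi^{2/p}=N^{-r+2c_0\epsilon/p-2\beta\epsilon'-o(1)}.$$
Choosing $\epsilon'<c_0\epsilon/(p\beta)$ completes the proof. ∎

### Proof of Corollary 3.2

For $|J|=j$, the expectation defining $\psi$ equals
$$1-\pi_s+2^\kappa\{\pi_s-\pi_j(1-2^{-s\kappa/j})\}.$$
Thus $\psi(\kappa)=1$ exactly when $\pi_j(1-2^{-s\kappa/j})$ is minimized over $1\le j\le s$ at $j=s$. We show that this expression is log-concave in $\log j$, so that only $j=1$ needs checking.

Put $u_*=d-\mathrm{mtry}+1$ and $P(u)=\prod_{i=0}^{\mathrm{mtry}-1}\{1-u/(d-i)\}$. Then $\pi_j=\int_0^{\min(j,u_*)}(-P')$. By Rolle's theorem, $-P'$ is a positive multiple of a product of factors $1-u/b_i$ with $b_i>u_*$. Hence
$$z\mapsto-e^zP'(e^z)\,\mathbb 1\{e^z\le u_*\}$$
is log-concave, and so is its primitive. The other factor, $1-2^{-s\kappa e^{-z}}$, is the survival function of a Gumbel law and is also log-concave. This proves the equivalence.

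The criterion can be written as $\pi_s/\pi_1\le\sum_{i=0}^{s-1}(1-\gamma)^i$. With $\pi_0=0$,
$$\pi_{j+1}-\pi_j=\Big(1-\frac{\mathrm{mtry}-1}{d-j}\Big)_+(\pi_j-\pi_{j-1}).$$
Also $1-\pi_s\le(1-\mathrm{mtry}/d)^s$. Together these give
$$\sum_{i=0}^{s-1}\Big(1-\frac{\mathrm{mtry}}d\Big)^i\le\frac{\pi_s}{\pi_1}\le\sum_{i=0}^{s-1}\Big(1-\frac{\mathrm{mtry}-1}{d-1}\Big)^i.$$
For $\mathrm{mtry}=1$ the ratio equals $s$. The remaining assertions follow. ∎

### Proof of Corollary 3.3

If $\mathrm{mtry}=1$, then $H_J=|J|$ and $\psi\equiv1$. This proves (a).

If $\mathrm{mtry}>d-s$, then $H_S=d$. Lengthening the arcs by one increases the number that meet $J$, unless all already do. Therefore
$$H_J\ge\min(d,\ \mathrm{mtry}+|J|-1)\ge d-s+|J|\ge d|J|/s.$$
Again $\psi\equiv1$. If $\alpha>0$ and $\mathrm{mtry}\le d-s$, then (C1) fails. This proves (b).

For (c), let $J$ consist of two relevant directions. With probability at least $2/(3d)$, they are neighbors on the circle and the third is at distance at least mtry from both. In that case $H_J=\mathrm{mtry}+1$ and $H_S=2\,\mathrm{mtry}+1$. So
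$$\psi(r/2)\ge\frac2{3d}\,2^{r(\mathrm{mtry}-1)/4}>1$$
for large $d$. The independent scheme satisfies (C2) by Corollary 3.2, because $1-2^{-r/2}<1/3$. ∎

## D Proofs of the auxiliary Lemmas

### Proof of Lemma A.1

Apply Bernstein's inequality to $f$ and $|f|$, and take a union bound over rectangles with vertices in $N^{-1}\mathbb Z^d$. Any rectangle differs from a grid rectangle only inside $2d$ grid slabs of volume $1/N$. Each slab contributes $O(\log N)$. This proves the first claim.

Rescale $R$ to the unit cube. A monomial is then a product of distribution functions, and hence a mixture of indicators of subrectangles. The first claim therefore extends to sums weighted by polynomials of bounded degree with bounded coefficients in the rescaled coordinates.

Let $\phi$ be the vector of rescaled orthonormal polynomials. It follows that
$$v^{-1}\sum_{\mathbf X_i\in R}\phi(\mathbf X_i)\phi(\mathbf X_i)^\top=\mathrm{Id}+O(\sqrt{\log N/v}),$$
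$$v^{-1}\sum_{\mathbf X_i\in R}\phi(\mathbf X_i)\{Y_i-\Pi_Rm(\mathbf X_i)\}=O(\sqrt{\log N/v}).$$
The normal equations give both bounds involving $\widehat m_R$, and the truncation is inactive. The remaining bound follows from Taylor's theorem in the coordinates of $S$, since $\Pi_R$ has bounded norm on $L^\infty(R)$. ∎

### Proof of Lemma A.2

Such a sequence has $O(\log N)$ terms, and all its sides are at least $1/N$. Choose a point $\mathbf x$ in the smallest rectangle.

For each $i$ and $j$, take the dyadic interval containing $x_j$ with length in $[\ell_j(A_i),2\ell_j(A_i))$. Add its two neighbors and intersect with $[0,1]$. The products $\bar A_i$ are nested, contain $A_i$, and satisfy $|\bar A_i|\le6^d|A_i|$. The sequence $(\bar A_i)$ is determined by $d$ monotone sequences of levels and one finest dyadic cube. So there are at most $N^C$ such sequences.

Fix one. Let $E_i=\bar A_i\setminus\bar A_{i+1}$, with the last $E_i$ equal to $\bar A_i$, and put
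$$Z_i'=\sup_R|\nu_f(R\cap E_i)|\big/\sqrt{v(\bar A_i)}.$$
Then $Z_f(A_i)\le6^{d/2}\sum_{u\ge i}\theta^{(u-i)/2}Z_u'$. It therefore suffices to bound $\sum_iZ_i'$.

Replace the sample size by a Poisson variable with mean $N$. The $Z_i'$ become independent. Symmetrization against an independent copy gives a Poisson process of doubled intensity with independent random signs.

Rectangles form a VC class. By the entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.5 and Theorem 2.6.7), the supremum of the signed sums has, given the points, sub-Gaussian norm at most $C(\sum_{\mathbf X_u\in E_i}f_u^2)^{1/2}$. The exponential formula for Poisson processes now gives
$$\mathbb Ee^{Z_i'}\le C\exp\Big(2N\,\mathbb E\big[(e^{Cf^2/v(\bar A_i)}-1)\mathbb 1\{\mathbf X\in E_i\}\big]\Big)\le C'.$$

Thus $\mathbb E\exp(\sum_iZ_i')\le N^C$. Apply Markov's inequality and a union bound over the sequences. Conditioning the Poisson sample size to equal $N$ costs a factor $O(\sqrt N)$, which is absorbed by enlarging the constant. ∎

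### Proof of Lemma A.3

The bound on the responses fails with probability at most $e^{-c\log^4N}$. Take a grid of mesh of order $e^{-2\log^3N}$. Except with probability $O(N^2e^{-2\log^3N})$, no two observations share a grid interval in any coordinate. Every rectangle then contains the same observations as one of $e^{O(\log^3N)}$ grid rectangles.

It therefore suffices to treat one fixed rectangle, with failure probability $e^{-c\log^4N}$. Condition on which observations it contains.

For (b), the rankings in two directions are independent uniform permutations. The probability that at least $k$ observations are extreme in both is at most $(4N^{2a/3}/n)^k$. Take $k=\lceil\log^3N\rceil$.

For (a), condition also on the coordinates in the ranking direction. Except with probability $Ne^{-N^{a/2}}$, consecutive coordinates differ by at most $N^{-a/2}$. The ordered responses are now independent, with variances at least $\sigma_0^2$ and bounded third moments. Consecutive means differ by at most $LN^{-a/2}$.

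Fix $\sigma$, $I$ and $\tau$, and let $l=\tau^2\lceil\log N\rceil\le N^{a/4}$. The smallest $\lambda\ge-1$ with $\sigma W_u\le\lambda g(u)+\tau$ on $I$ serves for all contacts at once, and it is at most $N$. Round this $\lambda$ and $\mu=\overline Y$ to multiples of $1/N$. Then both processes
$$V_u^+=\sigma\sum_{i\le u}(Y_{(i)}-\mu)-\lambda g(u),\qquad V_u^-=-\sigma\sum_{i>u}(Y_{(i)}-\mu)-\lambda g(u)$$
are at most $3\tau$ on $I$ and at least $-3\tau$ at each contact. There are $N^{O(1)}$ choices of $(\sigma,I,\tau,\mu,\lambda)$, so by a union bound we may treat them as fixed.

The two processes have the same increments. The function $g$ is concave and satisfies $|g(u)-g(t)|\le\sqrt{|u-t|}$. Since $\lambda\ge-1$, every $t$ with $t\pm l\in I$ satisfies
$$\mathbb E(V_{t+l}^+-V_t^+)+\mathbb E(V_{t-l}^--V_t^-)\ge-Ll^2N^{-a/2}-2\sqrt l\ge-4\sqrt l.$$
Call $t$ *forward* if the first expectation is at least $-2\sqrt l$. Otherwise call it *backward*; the second expectation is then at least $-2\sqrt l$.

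Scan the forward positions from left to right. Whenever $V_t^+\ge-3\tau$, record $t$ and resume at $t+l$. By the Berry–Esseen theorem, each record is followed by $V_{t+l}^+>3\tau$ with conditional probability at least $c$. Hence the probability of more than $\frac13\log^4N$ records, with $V^+\le3\tau$ throughout $I$, is at most $e^{-c\log^4N}$. The intervals $[t,t+l]$ starting at the records cover all forward contacts.

Scan the backward positions from right to left using $V^-$ in the same way. Two further intervals cover the ends of $I$. ∎

### Proof of Lemma A.4

Take $m=m_0+\varphi$, where
$$m_0(\mathbf x)=2+\sum_{j\in S}x_j,\qquad\varphi(\mathbf x)=c_1h^\beta\sum_{j\in S}\sin(x_j/h).$$
For a small constant $c_1$, we have $m\in\mathcal F$ and $m\ge1$.

Condition on the pruned trees and on a first sample satisfying Lemma A.1. Fitted leaves then have $v\ge n_0/2$. Let $P_b$ be the orthogonal projection onto functions that are polynomials of degree at most $q$ on the fitted leaves of tree $b$ and zero elsewhere. Put $P=B^{-1}\sum_bP_b$.

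At each $\mathbf x$, define three fractions of the trees according to the leaf containing $\mathbf x$:

- $f_0(\mathbf x)$: the leaf is not fitted;
- $f_u(\mathbf x)$, for $u\ge1$: the leaf is fitted and has $v\le u$;
- $f_*(\mathbf x)$: the leaf has $\ell>h$.

**Variance.** Let $P'$ be the average over trees of the projections onto the indicators of fitted leaves with $v\le u$. Then $0\preceq P'\preceq P$ as operators, so the Hilbert–Schmidt norms satisfy $\|P'\|_{\rm HS}\le\|P\|_{\rm HS}$.

The kernel of $P'$ at $\mathbf x$ has integral $f_u(\mathbf x)$. As in Lin and Jeon (2006), it is supported on $\{\mathbf x':\prod_j|x_j-x_j'|\le u/N\}$, a set of volume at most $C(u/N)\log^dN$. The Cauchy–Schwarz inequality gives
$$N^{-1}\|P\|_{\rm HS}^2\ge c\,\|f_u\|_2^2\big/(u\log^dN).\tag{S.11}$$

Let $\widetilde m$ be the forest that uses the linearized fits $\widetilde m_R$ of Lemma A.1, computed from the second sample. Its mean is $Pm$, and its integrated variance is at least $\sigma_0^2N^{-1}\|P\|_{\rm HS}^2$.

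On the event of Lemma A.1 for the second sample, sum over dyadic $u\ge n_0/2$ and use (S.11):
$$\|\widehat m-\widetilde m\|_2\le C\log N\sum_u\frac{\|f_u\|_2}u\le\frac{C\log^{1+d/2}N}{\sqrt{n_0}}\cdot\frac{\|P\|_{\rm HS}}{\sqrt N}=o\Big(\frac{\|P\|_{\rm HS}}{\sqrt N}\Big).$$
Off this event, $|\widehat m-\widetilde m|\le CN(1+\max_i|Y_i|)$, which contributes $O(N^{-2})$ in mean square. The conditional risk is therefore at least
$$c\big\{\|m-Pm\|_2^2+N^{-1}\|P\|_{\rm HS}^2\big\}-O(N^{-2}).\tag{S.12}$$

**Bias.** Since $q\ge1$, the projection $P_b$ reproduces $m_0$ on fitted leaves. Hence
$$\langle m-Pm,1\rangle=\int mf_0\ge\int f_0,$$
$$\langle m-Pm,\varphi\rangle=\frac1B\sum_b\|\varphi-P_b\varphi\|_2^2+\int m_0f_0\,\varphi.$$

On any interval of length at least one, the mean square distance from the sine function to polynomials of degree at most $q$ is bounded below. To see this, divide the interval into pieces with lengths in $[1,2]$, and use periodicity and compactness. Applying this along the longest relevant side, a leaf $R$ with $\ell(R)>h$ contributes at least $ch^{2\beta}|R|$ to $\|\varphi-P_b\varphi\|_2^2$.

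As $\|\varphi\|_\infty\le Ch^\beta$, the two identities yield
$$\|m-Pm\|_2\ge c\,h^\beta\int(f_0+f_*).\tag{S.13}$$

**Conclusion.** Take $u=h^{-2\beta}$. If a path has no good node, its leaf is counted in $f_0$, $f_*$ or $f_u$, whatever the pruning. Thus $\mathbb E\int(f_0+f_*+f_u)\ge\varpi$. Combine (S.11)–(S.13) with Jensen's inequality to obtain the first claim.

If $B=1$, the three fractions are indicators. Then $\|f_u\|_2^2=\int f_u$, and summing over leaves gives $\|m-Pm\|_2^2\ge ch^{2\beta}\int(f_0+f_*)$. Substituting into (S.11) and (S.12) proves the second claim. ∎
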